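# Integer Limits on the Efficiency of Marginal Screening with Non-Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Summary:** Mixture-based marginal screening can outperform correlation screening when covariates are not Gaussian. This article finds the limit of the improvement as the number $s$ of active covariates grows. We consider covariates that are i.i.d. within finitely many latent classes and have finitely many groups, none of them rare, under a third-moment condition on the covariates and a Fisher information bound on the errors. If the signal-to-noise ratio (SNR) is $o(s^r)$ for a positive integer $r$, every marginal rule keeping $m=o(p)$ of $p$ covariates needs at least $(2-o(1))s\log(p/m)/r$ observations to retain nearly all the active ones. An example with $\pm1$ covariates attains this bound whenever $\mathrm{SNR}/s^{r-1}\to\infty$. We also determine the number of mixture components required, for $\pm1$ covariates, Gaussian errors and polynomial SNR, with the sample size tending to infinity before $s$. Beating the best case of correlation screening by a factor above $r$ takes order $s^{r/2}$ Gaussian components, which is sharp up to logarithms. Exponential power mixtures with a bounded number of components cannot asymptotically beat that benchmark.

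**Key words:** Littlewood–Offord theory, lower bounds, marginal variable screening, mutual information, non-Gaussian mixture regression.

## 1. Introduction

Marginal screening reduces a large regression by scoring each covariate against the response and discarding those with low scores. The usual score is the absolute correlation (Fan and Lv, 2008). Zhang (2017) observed that the error in a one-covariate regression contains all the omitted covariates, so that grouped covariates make it a mixture even when the full model is a single regression. He proposed scoring each covariate by the BIC of a mixture regression with exponential power (EPDMIX) or Gaussian (GAUMIX) components. His consistency theorem assumes a bounded number of components and a lower bound on the marginal signal. His simulations show large gains over correlation screening (GAU1).

Three questions remain. First, how much marginal signal can non-Gaussian covariates supply? Secondly, could another marginal score extract more of it than a mixture does? Finally, how many components does the mixture need?

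Earlier work does not settle them. Fletcher et al. (2009) and Genovese et al. (2012) studied the correlation score. Malyutov and Mateev (1980) and Scarlett and Cevher (2018) showed, in screening designs and group testing, that testing covariates separately is governed by the mutual informations $I(x_j;y)$. The difficulty is to bound these for arbitrary coefficients. For independent covariates and Gaussian errors, the classical bound is $\sum_jI(x_j;y)\le\frac12\log(1+\mathrm{SNR})$, which is of order $\log s$ when the SNR is a power of $s$. Entropic limit theorems (Barron, 1986; Gavalakis and Kontoyiannis, 2021) treat equally weighted sums. With unequal weights, the fine arithmetic of the coefficients matters.

Here we replace the logarithm by a sharp constant. Under the conditions of Section 3, if $\mathrm{SNR}=o(s^r)$, the total marginal information outside an arbitrarily small fraction of the active covariates is at most $r/2+o(1)$. Correlation screening at its best uses a total of $1/2$. At $\mathrm{SNR}=s^\gamma$ with $\gamma>0$ not an integer, the largest possible saving in sample size against this benchmark is exactly the factor $\lceil\gamma\rceil$.

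The mechanism can be seen in $y=N_1+N_2/\omega+\sigma Z$, where $N_1,N_2$ are sums of order $s$ signs and $\omega\gg\sqrt s$. If $\sigma$ is small, rounding $y$ gives $N_1$, and the remainder approximates $N_2/\omega$. One response then carries two linear statistics, each worth $1/2$ in marginal information. Each further statistic costs a factor $s$ in SNR. We prove that no arrangement of the coefficients does better.

The use of discrete structure in interference is familiar in communication theory (Dytso et al., 2016). The price of $\sqrt s$ in concentration for each arithmetic dimension comes from Littlewood–Offord theory (Halász, 1977; Tao and Vu, 2009). The closest result is that of Nguyen and Vu (2011), who place most coefficients near a generalized arithmetic progression of optimal size. We follow the Fourier approach of Halász, but an exact information constant requires a local limit theorem as well. We obtain one by adjoining at most $r-1$ integer statistics to the response.

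Section 2 defines the screening rules. The lower bounds are stated in Section 3 and the matching example in Section 4. Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Methodology

Let $(y_i,x_{i1},\dots,x_{ip})$, $1\le i\le n$, be independent copies of $(y,\mathbf x)$. A latent class $z$ takes a fixed number $K_0$ of values. Given $z=k$, the covariates are i.i.d. and
$$y=\mathbf x^T\boldsymbol\beta_k+\varepsilon_k,$$
where $\varepsilon_k$ is independent of $\mathbf x$ and has variance $\sigma_k^2$. A covariate is active if it has a nonzero coefficient in some class. We label the active covariates $1,\dots,s$ and put
$$\mathrm{SNR}=\max_k\mathrm{Var}(\mathbf x^T\boldsymbol\beta_k\mid z=k)/\sigma_k^2,\qquad I_j=I(x_j;y\mid z).$$
Logarithms are natural. The *sign model* is the case with $K_0=1$, covariates uniform on $\{-1,1\}$, and $N(0,\sigma^2)$ errors.

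### 2.1 Marginal screening rules

A marginal rule applies one score function to $(y_i,x_{ij})_{1\le i\le n}$ for each $j$. It keeps the $m$ highest scores, breaking ties at random. The function is arbitrary and may depend on the true parameters, but not on the label $j$. The *sensitivity* is the expected fraction of active covariates kept.

### 2.2 Screening by mixtures

EPDMIX fits a mixture of at most $K$ densities proportional to $\exp\{-|y-x_j\beta|^\alpha/\sigma^\alpha\}$, each with its own $(\beta,\sigma,\alpha)$. GAUMIX fixes $\alpha=2$, and GAU1 also fixes $K=1$. The parameters range over a compact set on which $\sigma>0$ and $\alpha\ge1$. This set and $K$ may depend on $s$, but not on $n$.

In the sign model $|y-x_j\beta|=|x_jy-\beta|$. The negative BIC is therefore
$$T_j=\max_{f\in\mathcal F}\frac1n\sum_{i=1}^n\log f(x_{ij}y_i)+O(n^{-1}\log n),$$
uniformly in $j$, where $\mathcal F$ is the corresponding family of univariate mixtures.

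Fix a sign model and let $n\to\infty$ with $p=\lfloor e^{\kappa n}\rfloor$. We say that the scores *separate at rate* $\kappa>0$ if, for some $\delta>0$,
$$P\Big(\min_{j\le s}T_j>\max_{j>s}T_j+\delta\Big)\to1.$$
This is a gap in the scree plot at the correct position. Let $\kappa^*$ be the supremum of these rates, or zero if there are none. The *efficiency* is $\mathrm{eff}=2s\kappa^*$, so that the threshold sample size is $2s\log p/\mathrm{eff}$.

## 3. Theory

We consider sequences of models with $s\to\infty$, under the following conditions.

**(C1):** Within each class, $x_j=\mu_{\zeta_j}+\tau_{\zeta_j}w_j$. The group label $\zeta_j$ takes a fixed number $M\ge1$ of values, each with probability at least a constant $\pi_b>0$. The variable $w_j$ is independent of $\zeta_j$ and has a fixed density with mean zero, variance one and finite third absolute moment. The centres $\mu_l$ and scales $\tau_l\ge0$ may depend arbitrarily on $s$ and on the class.

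**(C2):** The location Fisher information of $\varepsilon_k$ is at most $C_0/\sigma_k^2$ for a constant $C_0$.

**(C3):** $\mathrm{SNR}\le s^q$ for a fixed positive integer $q$.

Condition (C1) covers discrete covariates and Gaussian mixtures with arbitrarily tight groups. Condition (C2) covers exponential power errors with shapes in a fixed interval $[1,\alpha_u]$.

Write $Q(U,t)=\sup_uP(|U-u|\le t)$. Let $\rho=\min_kQ(\mathbf x^T\boldsymbol\beta_k,\sigma_k)$, with the $k$-th term computed in class $k$. Chebyshev's inequality gives $\rho\ge c(1+\mathrm{SNR})^{-1/2}$. Throughout, $r$ is a fixed positive integer.

**THEOREM 1:** *Assume (C1)–(C3) and $\rho s^{r/2}\to\infty$. The last condition holds if $\mathrm{SNR}=o(s^r)$. For every $\delta>0$ and all large $s$, there is a set $J$ of at least $(1-\delta)s$ active covariates with*
$$\sum_{j\in J}I_j\le\frac r2+\delta.$$

This limits every marginal rule.

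**THEOREM 2:** *Under the conditions of Theorem 1, let $m\ge s$ and $p/m\to\infty$. Every marginal rule has sensitivity at most*
$$\frac{rn}{2s\log(p/m)}+o(1).$$

The number of fitted components imposes a second limit, which a larger polynomial SNR does not remove.

**THEOREM 3:** *In the sign model with (C3), the following hold for arbitrary coefficients.*

*(a) If $\mathrm{SNR}=o(s^r)$, then EPDMIX and GAUMIX have $\mathrm{eff}\le r+o(1)$ for any $K$.*

*(b) If $K=o(s^{r/2})$, then GAUMIX has $\mathrm{eff}\le r+o(1)$.*

*(c) If $K=O(1)$, then EPDMIX has $\mathrm{eff}\le1+o(1)$.*

## 4. An example attaining the bounds

*Setting 4.1.* Take any $R=R_s$ with $R/s^{r-1}\to\infty$. Put $a=(R/s^{r-1})^{1/(2r)}$ and $\omega=a\sqrt s$. Divide the active covariates into sets $C_1,\dots,C_r$ whose sizes differ by at most one. Consider the sign model with
$$\beta_j=1+\omega^{-1}+\cdots+\omega^{-(l-1)}\quad(j\in C_l),\qquad\sigma^2=|\boldsymbol\beta|^2/R.$$
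Then $\mathrm{SNR}=R$ and every active coefficient tends to one.

**THEOREM 4:** *In Setting 4.1 the following hold.*

*(a) $\min_{j\le s}I_j\ge(r-o(1))/(2s)$.*

*(b) Let $m\ge s$, $p/m\to\infty$ and $n\ge(2+\delta)s\log(p/m)/r$ for a fixed $\delta>0$. A marginal rule that knows the parameter values, but not the active positions, has sensitivity tending to one.*

*(c) Let $R=s^{r-1}\log s$ and take the compact parameter sets sufficiently large. For some $K=O(s^{(r-1)/2}\log^2s)$, GAUMIX and EPDMIX have $\mathrm{eff}\to r$, while GAU1 has $\mathrm{eff}\to1$.*

Thus Theorems 1 and 2 have the best constants throughout $s^{r-1}\ll\mathrm{SNR}\ll s^r$. Part (c), with $r+1$ in place of $r$, shows that Theorem 3(b) is sharp up to a factor $\log^2s$ in $K$.

## 5. Discussion and Conclusion

Mixture screening can reach the best efficiency available to a marginal rule, but only with a growing number of components. If the coefficients and covariate variances are bounded and the error variances are bounded below, then $\mathrm{SNR}=O(s)$. Under (C1) and (C2), no marginal rule can then save more than half of the benchmark sample size $2s\log(p/m)$.

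The benchmark is the best case of correlation screening. When a few coefficients dominate, correlation screening can fall far below it, and mixtures may recover some of the loss. The coefficients in Setting 4.1 are specially arranged, and we do not claim that its gain is typical. Our bounds do not cover rare groups, infinite variances, general dependence or iterated screening. In particular, they do not conflict with the simulations of Zhang (2017), which have at most eight active covariates.

## 6. Supplementary Materials

Constants $c,C>0$ do not depend on $s$ and may change between occurrences. We take $s$ large, write $Z$ for an independent standard normal variable, and write $h$ for entropy.

### Appendix A: Proof of Theorem 1

We first treat one class with response $U+Z$, where $U=\sum_{j\le s}\beta_jx_j$. Assume $\mathrm{Var}(U)\le s^q$ and $\rho s^{r/2}\to\infty$, where now $\rho=Q(U,1)$. Fix $0<\delta<1$. Define
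$$X_j=\big((1_{\zeta_j=l})_{l<M},\,(w_j1_{\zeta_j=l})_{l\le M}\big),\qquad\Gamma=\mathbb Z^{M-1}\times\{0\}^M.$$
Then $U=\text{constant}+\sum_j\langle\theta_j,X_j\rangle$ for suitable vectors $\theta_j$. The third absolute moments of $X_j$ are bounded, and
$$cI\le\mathrm{Cov}(X_j)\le CI,\qquad|Ee^{2\pi i\langle v,X_j\rangle}|\le e^{-c\min\{1,\,\mathrm{dist}(v,\Gamma)^2\}}.\tag{1}$$

To check (1), let $\nu_l\ge\pi_b$ be the group probabilities. The covariance has a multinomial block and the block $\mathrm{diag}(\nu_l)$. At $v=(u,t)$, with $u_M=0$, the characteristic function is $\sum_l\nu_le^{2\pi iu_l}Ee^{2\pi it_lw_j}$. Near $\Gamma$, periodicity and Taylor's formula give the bound. If $t$ is bounded away from zero, some $|Ee^{2\pi it_lw_j}|$ is bounded away from one, because $w_j$ has a density. If $t$ is small and $u$ is away from $\mathbb Z^{M-1}$, two of the phases are separated.

For $J\subset\{1,\dots,s\}$ we use vectors $v=(v_0,(v_j)_{j\in J})$, with $v_0\in\mathbb R$ and blocks $v_j\in\mathbb R^{2M-1}$. We embed $\Gamma^J$ by setting $v_0=0$. Put
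$$\theta^J=(1,(\theta_j)_{j\in J}),\qquad\psi_J(v)=v_0^2+\sum_{j\in J}\min\{1,\mathrm{dist}(v_j,\Gamma)^2\}.$$
The full vector $\theta=\theta^{\{1,\dots,s\}}$ satisfies $|\theta|^2\le Cs^q$.

For a subgroup $L\subset\Gamma^J$ of rank $d$, let $V(J,L)$ be the span of $\theta^J$ and $L$. Let $\Delta(J,L)$ be the Gram determinant of $\theta^J$ and a basis of $L$. The *weight* of a vector is its number of nonzero blocks. Let $\mathrm{wt}(L)$ be the least weight of a nonzero element, with $\mathrm{wt}(\{0\})=\infty$. Then $\Delta(J,L)\ge1$, and for $d\ge1$,
$$\Delta(J,L)\ge\mathrm{wt}(L)^d/d!.\tag{2}$$
Indeed, $\theta^J$ is at distance at least one from the span of $L$. Write a basis of $L$ as the rows of an integer matrix. Any fewer than $d$ columns are annihilated by a nonzero integer combination of the rows, so at least $\mathrm{wt}(L)$ columns lie outside their span. There are thus at least $\mathrm{wt}(L)^d/d!$ nonzero maximal minors, and the Cauchy–Binet formula gives (2).

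Put $A=\log^2s$. The first lemma finds a lattice that accounts for all large values of the characteristic function on $V(J,L)$.

**LEMMA 1:** *There are $J$ with $|J|\ge(1-\delta)s$, a subgroup $L\subset\Gamma^J$ of rank at most $q$ with $\mathrm{wt}(L)\ge cs$, and $\lambda=O(s^{-1}\log s)$ such that every $v\in V(J,L)$ satisfies:*

*(i) $|v_j|^2\le\lambda|v|^2$ for $j\in J$;*

*(ii) if $\psi_J(v)\le A$, then $\mathrm{dist}(v,L)^2\le2\psi_J(v)$.*

*Proof.* Let $\delta_d=(\delta/2)\{16(q+1)\}^{-d}$. Call $(J,L)$ $d$-admissible if $L$ has rank $d$ and
$$|J|\ge s-s\sum_{i<d}\delta_i,\qquad\mathrm{wt}(L)\ge\delta_ds,\qquad\Delta(J,L)\le|\theta|^2A^d.$$
The full set with $L=\{0\}$ is $0$-admissible. By (2), no pair is $(q+1)$-admissible. Choose $d\le q$ such that some $(J_1,L_1)$ is $d$-admissible and no pair is $(d+1)$-admissible.

For $H\subset J_1$ with $|J_1\setminus H|\le\delta_ds/2$, put
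$$L_H=\Gamma^H\cap\mathrm{span}(L_1|_H),\qquad\Delta_H=\Delta(H,L_H).$$
Each $L_H$ has rank $d$ and weight at least $\delta_ds/2$. Set $\lambda=4(q+1)\log s/(\delta_ds)$. Among these sets $H$, let $J$ minimize
$$\log\Delta_H+\lambda|J_1\setminus H|,$$
and put $L=L_J$. Comparison with $J_1$ gives $\Delta_J\le|\theta|^2A^d\le s^{q+1}$ and $|J_1\setminus J|\le\delta_ds/4$. In particular $|J|\ge(1-\delta)s$.

Let $P_S$ delete the blocks in $S\subset J$, where $|S|\le\delta_ds/4$. Let $t_0,\dots,t_d\le1$ be its singular values on $V(J,L)$, and let $i_S$ be the index of $P_SL$ in $L_{J\setminus S}$. Minimality gives
$$e^{-\lambda|S|}\le\Delta_{J\setminus S}/\Delta_J=(t_0\cdots t_d/i_S)^2\le1.\tag{3}$$
Taking $S=\{j\}$ proves (i). It also follows that
$$|S|\le\sqrt s\quad\Longrightarrow\quad i_S=1\ \text{ and }\ |v|^2\le2|P_Sv|^2\ \text{ on }V(J,L).\tag{4}$$

Now suppose $\psi_J(v)\le A$. The set $S_0=\{j:\mathrm{dist}(v_j,\Gamma)>1\}$ has at most $A$ elements. Put $H=J\setminus S_0$, and round the remaining blocks to obtain $\gamma\in\Gamma^H$ with $|P_{S_0}v-\gamma|^2\le\psi_J(v)$. We claim that
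$$\gamma|_{J\setminus S}\in L_{J\setminus S}\quad\text{for some }S\supset S_0\text{ with }|S|\le\sqrt s.\tag{5}$$

If $\gamma\in L_H$, take $S=S_0$. Otherwise $L'=L_H+\mathbb Z\gamma$ has rank $d+1$, and $\Delta(H,L')\le A\Delta_H\le A\Delta_J$. The pair $(H,L')$ can therefore fail to be $(d+1)$-admissible only through its weight. So $L'$ contains a primitive vector $u$ of weight $k<\delta_{d+1}s$. Let $S$ be the union of $S_0$ and the support of $u$. Then $|S|\le A+k\le\delta_ds/4$.

Complete $u$ to a basis $u,u_1,\dots,u_d$ of $L'$. The restrictions of $u_1,\dots,u_d$ to $J\setminus S$ generate $L'|_{J\setminus S}$, which contains the rank $d$ group $L_H|_{J\setminus S}$. Hence they form a basis of a finite-index subgroup of $L_{J\setminus S}$, and this subgroup contains $\gamma|_{J\setminus S}$. Restriction is a contraction that annihilates $u$, so (3) gives
$$A\Delta_J\ge\Delta(H,L')\ge|u|^2\Delta_{J\setminus S}\ge ke^{-\lambda|S|}\Delta_J.$$
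Since $\lambda|S|\le\frac14\log s+o(1)$, we obtain $k\le2As^{1/4}$. This proves (5).

By (4) and (5), $\gamma|_{J\setminus S}=P_S\ell$ for some $\ell\in L$. Hence $|v-\ell|^2\le2|P_S(v-\ell)|^2\le2\psi_J(v)$. ∎

**LEMMA 2:** *There is a subgroup $L_0\subset L$ of rank at most $r-1$ with the following property. Let $F$ be its Voronoi cell in $V_0=V(J,L_0)$, and let $F'=\{v\in F:|v|>\log s\}$. For every fixed $c>0$,*
$$\int_{F'}e^{-c\psi_J(v)}dv\to0.$$

*Proof.* Choose $a\to\infty$ with $a\le\log s$ and $a^q=o(\rho s^{r/2})$. Start from $L_0=\{0\}$. While some $\ell\in L\setminus L_0$ lies within distance $a$ of $V(J,L_0)$, replace $L_0$ by $L\cap\mathrm{span}(L_0,\ell)$.

The final $L_0$ has a basis $\ell_1,\dots,\ell_d$, with $d\le q$, whose successive Gram–Schmidt lengths after $\theta^J$ are $t_i\in(0,a]$. Thus
$$\Delta_0:=\Delta(J,L_0)=|\theta^J|^2\prod_it_i^2\le s^{q+1}.$$
The cosets of $L_0$ in $L$ project orthogonally to $a$-separated points in a subspace of $V_0^\perp$ of dimension at most $q$. By packing,
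$$\sum_{\ell+L_0\ne L_0}e^{-c\,\mathrm{dist}(\ell,V_0)^2/2}\to0,\tag{6}$$
where the sum is over cosets. Lemma 1(ii) gives, on $V_0$,
$$e^{-c\psi_J(v)}\le e^{-cA/2-cv_0^2/2}+\sum_{\ell\in L}e^{-c|v-\ell|^2/2}.\tag{7}$$

Integrate (7) over $F'$. The first term contributes at most $Ce^{-cA/2}\Delta_0^{1/2}=o(1)$. The sets $F'-\ell$, $\ell\in L_0$, are essentially disjoint and avoid the ball of radius $\log s$, so their terms contribute $o(1)$. The remaining terms contribute $o(1)$ by (6).

It remains to bound $d$. Removing independent summands cannot decrease $Q$. The density of $\sum_{j\in J}\beta_jx_j+Z$ therefore has supremum at least $c\rho$. Fourier inversion, (1) and (7) give
$$\rho\le C\int e^{-c\psi_J(\xi\theta^J)}d\xi\le Ce^{-cA/2}+\frac C{|\theta^J|}\sum_{\ell\in L}e^{-c\,\mathrm{dist}(\ell,\mathbb R\theta^J)^2/2}.$$
Within a coset of $L_0$, use Gram–Schmidt coordinates and sum over the coefficients of $\ell_1,\dots,\ell_d$ in that order. The $i$-th sum is at most $1+C/t_i\le Ca/t_i$. By (6) and (2),
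$$\rho\le Ce^{-cA/2}+Ca^d\Delta_0^{-1/2}\le Ca^qs^{-d/2}.$$
The choice of $a$ forces $d<r$. ∎

Let $W$ be the orthogonal projection of $(Z,(X_j-EX_j)_{j\in J})$ onto $V_0$. Write $W=W_0+\sum_{j\in J}W_j$, separating the contributions of $Z$ and each $X_j$. Put $\Sigma=\mathrm{Cov}(W)$, $\Sigma_j=\mathrm{Cov}(W_j)$ and $\Sigma_*=\sum_{j\in J}\Sigma_j$. Then $\mathrm{tr}(\Sigma^{-1}\Sigma_*)\le\dim V_0\le r$.

**LEMMA 3:** *For each fixed integer $B\ge2$, there is a partition $S_1,\dots,S_B$ of $J$ with*
$$\sum_{b=1}^BI(X_{S_b};W)\le\frac B{2(B-1)}\mathrm{tr}(\Sigma^{-1}\Sigma_*)+o(1).$$

*Proof.* By (1) and Lemma 1(i), $cI\le\Sigma\le CI$ and $\|\Sigma_j\|\le C\lambda$. Assign the indices to the $B$ sets independently and uniformly. Then
$$E\Big\|\sum_{j\in S_b}\Sigma_j-\Sigma_*/B\Big\|^2\le C\lambda,\qquad Ee^{-c\psi_{J\setminus S_b}(v)}\le e^{-c'\psi_J(v)}.$$
The second bound uses $(1+e^{-ct})/2\le e^{-c't}$ on $[0,1]$, for some $0<c'\le c$. By Lemma 2, we can fix a partition such that, for every $b$,
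$$\sum_{j\in S_b}\Sigma_j=\Sigma_*/B+o(1),\qquad\int_{F'}e^{-c\psi_{J\setminus S_b}}\to0.$$

Let $H$ be $J$ or one of the $J\setminus S_b$. Let $W^H=W_0+\sum_{j\in H}W_j$ have covariance $\Sigma^H$, and put $\varphi_H(v)=Ee^{2\pi i\langle v,W^H\rangle}$. We have $cI\le\Sigma^H\le CI$ and $|\varphi_H|\le e^{-c\psi_H}$. Replacing the summands by Gaussian vectors one at a time gives
$$\big|\varphi_H(v)-e^{-2\pi^2v^T\Sigma^Hv}\big|\le C\sum_{j\in J}|v_j|^3\le C\sqrt\lambda\,|v|^3.\tag{8}$$

In the coordinates $(\langle\ell_1,w\rangle,\dots,\langle\ell_d,w\rangle,\langle\theta^J,w\rangle)$, the vector $W^H$ lies in a translate of $\mathbb Z^d\times\mathbb R$. Let $\mu$ be $\Delta_0^{-1/2}$ times the product of counting and Lebesgue measure there. The $\mu$-density of $W^H$ is
$$f_H(w)=\int_F\varphi_H(v)e^{-2\pi i\langle v,w\rangle}dv.$$
Nonzero elements of $L_0$ have length at least $\sqrt{cs}$, so $F$ contains the ball of radius $\log s$. Use (8) on this ball and the integral bound on $F'$. This gives $\sup|f_H-g_H|\to0$ on the translate, where $g_H$ is the $N(0,\Sigma^H)$ density on $V_0$.

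Poisson summation gives $\int g_H\,d\mu\le\sum_{\ell\in L_0}e^{-2\pi^2\ell^T\Sigma^H\ell}=1+o(1)$. By Gibbs' inequality, the entropy relative to $\mu$ satisfies
$$h(W^H)\le\tfrac12\log\det(2\pi e\Sigma^H)+o(1).$$
For the reverse inequality, pass to any subsequence on which $d$ is constant and $\Sigma^H$ converges in orthonormal coordinates. By (8), $W^H$ has a Gaussian limit. For each $t>0$, eventually $h(W^H)\ge-E\log\{g_H(W^H)+t\}$. The integrands converge uniformly to a bounded continuous function. Letting $s\to\infty$ and then $t\downarrow0$ gives the matching lower bound. Consequently
$$I(X_{S_b};W)=h(W^J)-h(W^{J\setminus S_b})=\frac12\log\frac{\det\Sigma}{\det(\Sigma-\Sigma_*/B)}+o(1).$$
Each eigenvalue $u$ of $\Sigma^{-1}\Sigma_*$ lies in $[0,1]$, where $-\log(1-u/B)\le u/(B-1)$. Summing over $b$ finishes the proof. ∎

*Proof of Theorem 1.* Work within one class, where $y=U+\varepsilon$ and $\mathrm{Var}(\varepsilon)=\sigma^2$. Let $\eta=\sigma/t$, where $t\to\infty$, $t\le\sqrt s$ and $\rho s^{r/2}/t\to\infty$. Since $Q(U/\eta,1)\ge\rho/(t+1)$, the lemmas apply to $U/\eta$, with $q+1$ in place of $q$.

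Put $y^+=y+\eta Z$. For $S\subset J$,
$$I(X_S;y)\le I(X_S;y^+)+I(X_S;Z\mid y^+)\le I(X_S;W)+I(Z;\varepsilon+\eta Z).$$
Here we used that $y^+$ equals $\eta\langle\theta^J,W\rangle$ plus a variable independent of $(X_J,Z)$, and that $I(X_S;Z\mid y^+)\le I(Z;X_1,\dots,X_s,y^+)$.

By de Bruijn's identity and the decrease of Fisher information under convolution (Barron, 1986),
$$I(Z;\varepsilon+\eta Z)=h(\varepsilon+\eta Z)-h(\varepsilon)\le C_0/(2t^2)=o(1).$$
Independence of the covariates now gives
$$\sum_{j\in J}I(x_j;y)\le\sum_{b=1}^BI(X_{S_b};y)\le\frac{Br}{2(B-1)}+o(1).$$
Take $B$ large and use $\delta/K_0$ in each class. Intersecting the sets $J$ and averaging over classes proves the theorem. ∎

### Appendix B: Proof of Theorem 2

Fix an active $j$. If it is kept, the event $E_j$ that fewer than $m$ inactive covariates outrank it must occur. Consider the joint law of the responses, classes, column $j$, inactive columns and tie-breakers. Compare it with the law in which column $j$ is redrawn given the classes alone.

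The divergence of the first law from the second is $nI_j$. Under the second, exchangeability bounds the probability of $E_j$ by $m/(p-s+1)$. Data processing yields
$$P(E_j)\log\frac{p-s+1}m\le nI_j+\log2.$$
The logarithm on the left is asymptotic to $\log(p/m)\to\infty$. Sum over the set in Theorem 1, bound the other probabilities by one, and let $\delta\downarrow0$. This proves the claim when $n\le2s\log(p/m)/r$. For larger $n$ it is trivial. ∎

### Appendix C: Proof of Theorem 3

In the sign model, let $f_j$ be the density of $x_jy$ and put $b_j=E(x_j\mid y)$. By symmetry $h(x_jy)=h(y)-I_j$. For any variable $Y$ and function $g$, the inequalities of Pinsker and Gibbs give
$$\tfrac12\|E(x_j\mid Y)\|_2^2\le I(x_j;Y),\qquad E\{x_jg(Y)-\log\cosh g(Y)\}\le I(x_j;Y).\tag{9}$$
Let $\mathcal G$ consist of the functions $t\log\{f(y)/f(-y)\}$ with $t\ge0$ and $f\in\mathcal F$. Define
$$D_j=\sup_{g\in\mathcal G}E\{x_jg(y)-\log\cosh g(y)\}.$$

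**LEMMA 4:** *For a fixed sign model,*
$$\min_{j\le s}\Big\{I_j-\min_{f\in\mathcal F}\mathrm{KL}(f_j\|f)\Big\}\le\kappa^*\le\min_{j\le s}D_j.$$

*Proof.* By the uniform law of large numbers, an active score converges to $-h(y)+I_j-\min_f\mathrm{KL}(f_j\|f)$.

Compactness and dominated convergence provide finitely many functions $G$ with $\int G\le e^\delta$ such that each $f\in\mathcal F$ lies below one of them. If $f_y$ is the density of $y$ and $j$ is inactive, then
$$E\prod_i\{G(x_{ij}y_i)/f_y(y_i)\}\le e^{n\delta}.$$
Markov's inequality and a union bound give $\max_{j>s}T_j\le-h(y)+\kappa+2\delta+o_p(1)$. This proves the lower bound.

For the upper bound, fix an active $j$ and let $\kappa>D_j$. Let $f$ maximize $E\log f(x_jy)$. Write $\log f(xy)=u(y)+xg(y)$ for $x=\pm1$, so that $g\in\mathcal G$, and put $\xi=E\{x_jg(y)\}$. Since $|b_j|<1$, some $t\ge0$ solves $E\{g\tanh(tg)\}=\max(\xi,0)$. Take $t=0$ if $\xi\le0$.

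Tilt an inactive column so that its entries have conditional probabilities $e^{txg(y)}/\{2\cosh(tg(y))\}$. Under the tilt, the average of $xg(y)$ tends to $\max(\xi,0)$. The average log-likelihood ratio tends to $t\xi-E\log\cosh(tg)\le D_j$.

Thus, on responses of probability tending to one, each untilted inactive column has conditional probability at least $\frac12e^{-n(D_j+\delta)}$ of an average exceeding $\xi-\delta$. These columns are conditionally independent. If $\delta<\kappa-D_j$, one of them does so with probability tending to one, and its score is at least $T_j-\delta-o_p(1)$. As $\delta$ is arbitrary, separation fails. ∎

Part (a) follows from Lemma 4, $D_j\le I_j$ and Theorem 1.

For (b) and (c), let $N\ge1$ bound the number of sign changes of $g-u$ over $g\in\mathcal G$ and $u\in\mathbb R$. It suffices to count those of $f(y)-cf(-y)$ for $c>0$. A nonzero combination of $k$ Gaussian densities with distinct variances has at most $2(k-1)$ zeros (Kalai et al., 2010). Perturbing the variances shows that we may take $N=4K$ for GAUMIX.

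For EPDMIX, absorb the normalizing constants into free coefficients. The sets $\{y:f(y)>cf(-y)\}$ then belong to one family definable in the real exponential field. Such a family has a uniformly bounded number of connected components, by o-minimality (Wilkie, 1996). Hence $N=O(1)$ when $K=O(1)$.

It remains to prove that
$$N=o(s^{r/2})\quad\Longrightarrow\quad\min_jD_j\le(r+o(1))/(2s).\tag{10}$$

*Step 1: approximate the posterior means.* Apply Lemmas 1–3 to $U/\sigma$, where $U=\mathbf x^T\boldsymbol\beta$, with $q+1$ in place of $r$. Here each $W_j$ is a fixed vector times $x_j$. The linear regression $\hat x_j$ of $x_j$ on $W$ satisfies
$$\|\hat x_j\|_2^2=\mathrm{tr}(\Sigma^{-1}\Sigma_j),\qquad\|\hat x_j\|_4^4\le3\|\hat x_j\|_2^4.$$
Since $B$ is arbitrary in Lemma 3, (9) and Pythagoras' identity give $\sum_{j\in J}\|E(x_j\mid W)-\hat x_j\|_2^2=o(1)$.

Given $W$, the variables $x_j$ and $y$ are independent. Hence $b_j=b_j'+e_j$, where $b_j'=E(\hat x_j\mid y)$ and $\sum_J\|e_j\|_2^2=o(1)$. Remove the at most $\delta s$ indices with $\|\hat x_j\|_2^2>(q+1)/(\delta s)$. On the remaining set,
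$$\sum_j\|b_j\|_2^2\le C,\qquad\sum_j\|b_j'\|_4^4\le C/s.$$

*Step 2: clip the score.* Put $c_s=t/\sqrt s$ for a fixed $t>0$, and let $\bar g$ be $g$ clipped to $[-c_s,c_s]$. The function $\Phi_b(u)=bu-\log\cosh u$ is concave and vanishes at zero. Its maximum occurs at $\operatorname{artanh}b$ and is at most $b^2$. Therefore
$$\Phi_{b_j}(g)-\Phi_{b_j}(\bar g)\le b_j^2\,1\{|b_j|>c_s/2\}\le4e_j^2+64(b_j')^4/c_s^2.$$
For $t$ large, these losses have total expectation at most $\delta+o(1)$, even if $g$ varies with $j$.

*Step 3: add noise.* Choose $\rho_s$ with $N\rho_s\to0$ and $\rho_ss^{r/2}\to\infty$. By continuity, $Q(y,\eta)=\rho_s$ for some $\eta>0$. Let $y^+=y+\eta Z'$, with $Z'$ a new standard normal variable. A fixed point lies between $y$ and $y^+$ with probability at most $E(|Z'|+1)\rho_s\le2\rho_s$.

A level strictly between $\bar g(y)$ and $\bar g(y^+)$ has one of its at most $N$ crossing points between $y$ and $y^+$. Integrating over levels gives
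$$\|\bar g(y)-\bar g(y^+)\|_2^2\le8c_s^2N\rho_s=o(1/s),$$
uniformly in $g$. On $[-c_s,c_s]$, the function $\Phi_b$ has Lipschitz constant at most $|b|+c_s$. By Step 1 and the Cauchy–Schwarz inequality, replacing $\bar g(y)$ by $\bar g(y^+)$ costs $o(1)$ in total over $j$. After this replacement, (9) bounds the $j$-th term by $I(x_j;y^+)$.

The response $y^+$ follows a sign model satisfying (C3), with $Q(U,\sqrt{\sigma^2+\eta^2})\ge Q(y,\eta)=\rho_s$. Theorem 1 applies to it. On a set of at least $(1-3\delta)s$ indices we obtain $\sum_jD_j\le r/2+2\delta+o(1)$. This proves (10) and the theorem. ∎

### Appendix D: Proof of Theorem 4

*(a)* Let $S_l=\sum_{j\in C_l}x_j$ and $N_l=S_l+\cdots+S_r$. Then
$$y=\sum_{l=1}^r\omega^{1-l}N_l+\sigma Z,\qquad N_l/\omega=o_p(1),\qquad\omega^{r-1}\sigma\sim\sqrt s/a.$$
Successive rounding and subtraction recovers $N_1,\dots,N_{r-1}$ with probability tending to one, and $N_r$ within $o_p(\sqrt s)$. Hence $y$ determines each $S_l/\sqrt s$ within $o_p(1)$.

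These variables have bounded fourth moments. Truncating their estimators shows that $E\,\mathrm{Var}(S_l\mid y)=o(s)$. For $j\in C_l$, symmetry gives $b_j=E(S_l\mid y)/|C_l|$. Thus $Eb_j^2=(r-o(1))/s$, and (9) proves (a).

*(b)* We use the separate likelihood-ratio test of Malyutov and Mateev (1980). Let $b^{(l)}(y)$ be the common value of $b_j$ on $C_l$, and score column $j$ by
$$\max_{l\le r}\sum_i\log\{1+x_{ij}b^{(l)}(y_i)\}.$$
Put $t=(1+\delta/4)\log(p/m)$. An inactive score exceeds $t$ with probability at most $re^{-t}$, so only $o_p(m)$ do.

For $j\in C_l$, the $l$-th sum has mean $nI_j\ge(1+\delta/2-o(1))\log(p/m)$. Since $u\log^2u\le(u-1)^2$, its variance is at most $nEb_j^2\le2nI_j$. By Chebyshev's inequality, all but $o_p(s)$ active scores exceed $t$. The number of these left outside the top $m$ is at most $(s-m+o_p(m))_+=o_p(s)$.

*(c)* We approximate $f_j$ by local moment matching, using the chi-square calculation of Wu and Yang (2020). Rescale so that $\sigma=1$. Then $f_j$ is the density of $\beta_j+V+Z$, where $V$ is sub-Gaussian with variance proxy $R$.

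Move the mass on $|V|>C\sqrt{R\log s}$ to zero. Its contribution to the convexity bound on the divergence is at most $\frac12E[V^2;|V|>C\sqrt{R\log s}]$, which is $o(1/s)$ for large $C$. Divide the remaining range into unit intervals. By Carathéodory's theorem, each conditional law can be replaced by at most $k+1$ atoms in its interval with the same first $k=\lceil\log s\rceil$ moments.

Centre such a pair of laws at their common mean, so that both lie in $[-1,1]$. By Jensen's inequality, their Gaussian convolutions are at least $e^{-1/2}$ times the standard normal density. Hermite expansion then bounds their chi-square divergence by
$$4e^{1/2}\sum_{i>k}1/i!=o(1/s).$$
Joint convexity gives a Gaussian mixture $f$ with $\mathrm{KL}(f_j\|f)=o(1/s)$. Its number of components is $O(\sqrt{R\log s}\,\log s)=O(s^{(r-1)/2}\log^2s)$. If $\mathcal F$ contains these mixtures, Lemma 4 and (a) give $\mathrm{eff}\ge r-o(1)$. Theorem 3(a) gives the reverse inequality.

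Finally, the unrestricted GAU1 score is $-\frac12\log\{\overline{y^2}-(\overline{x_jy})^2\}$ up to a common constant, where bars denote sample means. Restriction can only lower inactive scores. It leaves the active limits unchanged when the parameter set is large enough. Conditional on the responses, Hoeffding's inequality gives
$$\max_{j>s}(\overline{x_jy})^2\le2\kappa Ey^2+o_p(1),$$
while $\overline{x_jy}\to\beta_j$ for active $j$. Hence $\mathrm{eff}\ge s\min_{j\le s}\beta_j^2/Ey^2\to1$. Theorem 3(b) with $K=r=1$ gives the matching upper bound. ∎
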